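# Liquid democracy under a least favourable prior

Claude

*Autonomous unpublished manuscript*

### On the validity of averaging and the price of correlation

**Abstract.** In the common-signal model of liquid democracy, votes are delegated before a public signal determines how competent each voter is. Gilbert, Schmid, Schnell, Svoboda and Yeo introduced the model and showed that delegation by average competence can fail. We ask whether averaging becomes sound when the mechanism may choose the prior under which it averages.

We answer this for centralised mechanisms, arbitrary awareness graphs and finitely many signal states, with known competences bounded away from 0 and 1. Suppose that for every prior, some delegation graph wins the scalar election with averaged competences with error at most $e^{-t}$. We give explicit scalar rules which, run on the averages under one least favourable prior, work in every signal state. Their error exponent is $\Omega(t/T)-1$ if the assumed graphs have chains of length at most $T$. It is $\Omega(\gamma t)-1$ if the assumed graphs meet the error bound with every competence lowered by a small $\gamma>0$. On complete graphs only a constant factor is lost.

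The factor $\gamma$ is optimal among all mechanisms, already for two states. The factor $1/T$ cannot be improved beyond $1/\sqrt T$, and with neither assumption the reduction fails. Both guarantees can be attained in randomised polynomial time. With a single state, they approximate the error exponent of optimal delegation, relative to the same depth-limited or lowered benchmark.

## 1 Introduction

In liquid democracy a voter may pass her vote to someone she knows, who may pass it on again. When one of two alternatives is correct, this can move weight towards reliable voters. It can also leave the decision with so few voters that the majority stops being reliable [KMP21, CGS+25].

Gilbert et al. [GSS+26] study this trade-off when a public signal arrives between delegation and voting. Each voter then has one competence per signal state. It is tempting to average these competences and apply a scalar mechanism. They give two complete-graph instances on which averages mislead, and conclude that a mechanism should work with the whole competence vector.

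Those instances average under the true distribution of the signal. A mechanism is free to average under any other distribution, which suggests the following question.

*If the averaged election can be won under every prior, can one delegation mechanism win in every signal state? Can it do so by averaging under a single well-chosen prior?*

The question also measures the price of correlation. The election averaged under a prior $\pi$ is exactly the election in which each voter draws her own independent signal from $\pi$. We are therefore comparing private signals from the worst prior with a public signal in its worst state.

The minimax theorem does not settle the matter, for three reasons. First, the error probability is not linear in the competences. Second, a lottery over delegation graphs can have a good expected vote count in every state, while each of its graphs loses in some state. The graphs have to be merged. Third, a voter forwards all her votes to one neighbour, so merging can turn many small delegation trees into a few large ones.

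### 1.1 Our contribution

Throughout, competences lie in $[\kappa,1-\kappa]$, and $c>0$ depends only on $\kappa$. An error of $e^{-t}$ is said to have *exponent* $t$.

**Averaging under a least favourable prior.** Our scalar rules choose a fractional delegation that maximises expected margin per unit of weight concentration, and then round it. We run the rule under the prior that minimises this ratio. If every averaged election can be won with exponent $t$ using chains of length at most $T$, we obtain exponent $ct/T-1$ in every state (Theorem 1). On complete graphs one may take $T=1$.

**Chains of arbitrary length.** Suppose instead that every averaged election can be won with exponent $t$ after all competences are lowered by a *slack* $\gamma\in(0,\kappa/2]$. We then obtain exponent $c\gamma t-1$ in every state (Theorem 2). The bound does not depend on the graph, the number of voters or the number of states.

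**The price of correlation.** On disjoint directed paths with two states, no mechanism improves on the factor $\gamma$ by more than a constant (Theorem 3). Without slack or a bound on chain length, every averaged election may be winnable with vanishing error while every mechanism has error bounded away from zero in some state.

**Computation.** Both guarantees also hold against the best single delegation graph for all states, with the same depth limit or slack. Both can be attained in randomised polynomial time (Proposition 1).

| Averaged elections are won with exponent $t$ | Exponent obtained in every state | Limit on any general guarantee |
|---|---|---|
| on a complete graph | $ct-1$ | $O(t)$ |
| with slack $\gamma$ | $c\gamma t-1$ | $O(\gamma t)$ |
| with chains of length at most $T$ | $ct/T-1$ | $O(t/\sqrt T)$ |
| with no further assumption | none | $O(1)$ |

*Table 1. The reduction to averaged elections. The limits hold for two states, $\kappa=1/8$ and large $t$.*

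### 1.2 Related work

**Algorithmic liquid democracy.** Kahng et al. [KMP21], Halpern et al. [HHJ+23] and Chatterjee et al. [CGS+25] compare delegation with direct voting in the scalar model. The closest work is [GSS+26], whose local mechanisms raise expected competence in every state. Their majority guarantees need bounded in-degree or further hypotheses. Our mechanisms use more information, and we compare them with optimal delegation.

**Optimal delegation.** Caragiannis and Micha [CM19] show that approximating the optimal scalar success probability within a small additive constant is NP-hard. Becker et al. [BDDG21] rule out every ratio $(\ln n)^{-C}$ unless P = NP, and give a $1/2$-approximation under connectivity or competence assumptions. Zhang and Grossi [ZG22] study optimal accuracy when votes may be split. We know of no earlier guarantee for the optimal error exponent on arbitrary graphs, even in the scalar model.

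**Confluent flows.** Gölz et al. [GKMP18] identify delegation graphs with confluent flows. They minimise the maximum weight within a logarithmic factor using the rounding of Chen et al. [CKL+07], which does not preserve competence margins. Our Algorithm 2 takes its attachment and cycle steps from [CKL+07]. It adds a random path step in the style of dependent rounding [GKPS06], analysed with a concave potential as in [HO14]. Independent rounding of flows was studied in [CRS03].

**Least favourable distributions.** These are classical in robust testing [HS73]. Saddle points for the ratio of a margin to a norm appear in [VP84, KB08], and Lemma 1 is an argument of that kind. The passage from all distributions to one weighted majority also underlies boosting [FS96]. In those settings the weights need not be realised by a delegation graph. The block argument in Lemma 2 follows Montgomery-Smith [Mon90].

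## 2 Model

### 2.1 Delegated voting with a common signal

**Instances.** We use the finite-signal model of [GSS+26]. An instance consists of a loopless directed awareness graph $(V,E)$ on $n$ voters and a competence vector $p^b$ for each of $m$ states $b$. We assume that it is *$\kappa$-bounded*: $p^b\in[\kappa,1-\kappa]^V$ for all $b$, where $0<\kappa\le1/2$. For any distribution $\pi$ on the states, called a *prior*, put $\bar p^\pi=\sum_b\pi_bp^b$. We write $q-\gamma$ for the vector $q$ with every entry lowered by $\gamma$.

**Delegation.** A *delegation graph* $H$ is an acyclic spanning subgraph of $(V,E)$ with out-degrees at most one. The weight $w_i$ of a sink is the size of its tree, and other voters have weight zero. Let $W_2(H)=\sum_iw_i^2$ and $w_{\max}(H)=\max_iw_i$. The *depth* of $H$ is the number of edges in its longest path. Let $\mathcal H_T$ be the set of delegation graphs of depth at most $T$, where $1\le T\le\infty$.

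**Definition 1 (Error).** For a competence vector $q$, take independent $X_i\sim\operatorname{Bernoulli}(q_i)$, and set
$$Y=\sum_iw_iX_i,\qquad \operatorname{err}(H,q)=\mathbb P(Y<n/2).$$
A mechanism $M$ draws a delegation graph before the signal and the votes are realised. Its error $\operatorname{err}(M,q)$ is the expected error of that graph.

A bound on $\operatorname{err}(M,p^b)$ for all $b$ also bounds the ex ante error, whatever the true prior is.

**Definition 2 (Benchmarks).** For $0\le\gamma\le\kappa/2$, the *averaged* and *statewise* exponents are
$$A_{\gamma,T}=\min_\pi\max_{H\in\mathcal H_T}\ln\frac1{\operatorname{err}(H,\bar p^\pi-\gamma)},\qquad
B_{\gamma,T}=\max_{H\in\mathcal H_T}\min_b\ln\frac1{\operatorname{err}(H,p^b-\gamma)}.$$

The first involves only scalar elections and allows a different graph for each. Throughout we use the constants
$$\Lambda=\ln(128/\kappa^2),\qquad c=\frac{\kappa^2}{384\Lambda}.$$

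### 2.2 Delegation plans

**Definition 3 (Plan).** For $x\in\mathbb R_{\ge0}^E$, define the *load* and the *retained weight* of voter $i$ by
$$\ell_i=1+\sum_jx_{ji},\qquad f_i=\ell_i-\sum_jx_{ij}.$$
We call $x$ a *plan* if $f_i\ge0$ and $\ell_i\le n$ for all $i$. Its *margin* under $q$ is
$$\Delta(x,q)=\sum_if_i\,(q_i-\tfrac12).$$

Plans form a compact polytope $\mathcal P$. Every plan has $\sum_if_i=n$, so $\Delta(x,q-\gamma)=\Delta(x,q)-\gamma n$. Cancelling flow around directed cycles makes the support acyclic, preserves $f$, and increases no load.

A delegation graph $H$ is a plan, with $x_{ij}$ the number of votes that cross $(i,j)$. If $H\in\mathcal H_T$, then
$$f=w,\qquad \|\ell\|_\infty=w_{\max}(H),\qquad \|\ell\|_2^2\le(T+1)W_2(H).\tag{1}$$
For the last inequality, note that in a tree of size $w$ the loads at any one distance from the sink sum to at most $w$.

## 3 Averaging mechanisms

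### 3.1 Choosing the prior

We measure the concentration of a plan by
$$C_0(x)=\sqrt{\|\ell\|_2^2+\|f\|_2^2},\qquad
C_\gamma(x)=\|\ell\|_\infty+\frac{\|f\|_2^2}{n}\quad(\gamma>0).$$
The *score* of a scalar competence vector $q$ is
$$r_\gamma(q)=\max_{x\in\mathcal P}\frac{\Delta(x,q)-\gamma n}{C_\gamma(x)}.$$
It is continuous in $q$, since $\mathcal P$ is compact and $C_\gamma\ge1$.

> **Algorithm 1: Least favourable averaging, $M_\gamma$**
>
> 1. Choose a prior $\pi^*$ that minimises $r_\gamma(\bar p^\pi)$. Call the minimum $r^*$.
> 2. Choose any plan $x^*$ that attains the maximum in $r_\gamma(\bar p^{\pi^*})$.
> 3. Cancel the directed cycles of $x^*$.
> 4. Round the plan, as in Lemma 4 if $\gamma=0$ and by Algorithm 2 if $\gamma>0$.

Steps 2–4 form a scalar mechanism: they see only the graph and one average competence per voter. The choice of prior in Step 1 is essential.

**Example 1 (The true prior can fail).** We adapt an instance of [GSS+26]. On a complete graph, half the voters are *steady*, with competences $(0.6,0.6)$. The others are *volatile*, with competences $(0.1,0.9)$. Under the true prior $(1/4,3/4)$, volatile voters have average $0.7$.

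Swapping the two groups preserves $C_\gamma$, so a plan that is optimal for this prior puts weight at least $n/2$ on volatile voters. Any rounding that preserves expected weights then has $\mathbb EY\le0.35n$ in state $0$. By Markov's inequality its error there is at least $0.3$.

On the other hand, let each volatile voter delegate to a distinct steady voter. Hoeffding's inequality gives $A_{0,1}\ge n/100$. By Theorem 1 below, $M_0$ has error $e^{-\Omega(n)}$ in both states.

**Lemma 1 (One prior controls all states).** *If $r^*>0$, then for every state $b$,*
$$\Delta(x^*,p^b)\ge\gamma n+r^*C_\gamma(x^*).$$
*The inequality remains true after Step 3.*

*Proof.* The function $C_\gamma$ is convex, and its midpoint inequality is strict for two plans with different retained weights. For $\gamma>0$ this follows from strict convexity of $\|f\|_2^2$. For $\gamma=0$, equality would make the two vectors $(\ell,f)$ positive multiples of each other, and $\sum_if_i=n$ would then make them equal.

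Put $\Psi(x,\pi)=\Delta(x,\bar p^\pi)-\gamma n-r^*C_\gamma(x)$. This is continuous, concave in $x$ and affine in $\pi$. By the choice of $r^*$, we have $\max_x\Psi(x,\pi)\ge0$ for every $\pi$. The minimax theorem gives a plan $x^\circ$ with $\Psi(x^\circ,\pi)\ge0$ for every $\pi$.

Now $\Psi(\cdot,\pi^*)\le0$ on $\mathcal P$, with equality at both $x^*$ and $x^\circ$. If their retained weights differed, $\Psi(\cdot,\pi^*)$ would be positive at their midpoint. So they have the same retained weights, hence the same margins, and hence the same value of $C_\gamma$. Thus $\Psi(x^*,\pi)\ge0$ for all $\pi$. Take $\pi$ to be the point mass at $b$.

Step 3 preserves margins and does not increase $C_\gamma$. ∎

### 3.2 From small error to large margin

We next bound $r^*$ from below. A graph with small error may still contain a few very heavy sinks, so we first trim them.

**Lemma 2 (Trimming).** *For every delegation graph $H$ and integer $s\ge1$ there is a delegation graph $H'\subseteq H$, depending only on $H$ and $s$, with the following property. If $q\in[\kappa,1-\kappa]^V$ and $\operatorname{err}(H,q)<(\kappa^2/32)^s$, then*
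$$\Delta(H',q)\ge\max\Bigl\{\kappa s\,w_{\max}(H'),\ \frac\kappa8\sqrt{sW_2(H')}\Bigr\}.$$

*Proof.* Number the sinks so that $w_1\ge\dots\ge w_k$. If $k\le s$, they all vote incorrectly with probability at least $\kappa^s$, and no $q$ meets the hypothesis. So assume $k>s$ and put $K=w_s$.

From each of the $s$ largest trees, detach leaves one at a time until $K$ voters remain. The detached voters, $F$ in total, vote directly. This defines $H'$, and $w_{\max}(H')=K$.

Divide the other sinks into the blocks
$$I_j=\{s+j,\,2s+j,\,3s+j,\dots\}\cap\{1,\dots,k\},\qquad j=1,\dots,s.$$
Let $\rho=(\sum_{i\in I_s}w_i^2)^{1/2}$. As the weights are sorted, each block has Euclidean norm at least $\rho$. Also $\sum_{i\ge2s}w_i^2\le s\rho^2$, because each $w_{as}$ bounds $w_{as},\dots,w_{as+s-1}$. Hence $W_2(H')\le2sK^2+F+s\rho^2$. Since $K\ge1$, it follows that
$$\sqrt{sW_2(H')}\le2(sK+F)+s\rho.\tag{2}$$

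Consider the event that the first $s$ sinks vote incorrectly and that every block satisfies
$$\sum_{i\in I_j}w_i(X_i-q_i)\le-\kappa\rho/8.$$
By independence and Lemma 6 in the appendix, its probability is at least $\kappa^s(\kappa/32)^s$. This exceeds $\operatorname{err}(H,q)$, so $Y\ge n/2$ somewhere on the event. Therefore
$$\sum_{i>s}w_iq_i-\frac\kappa8s\rho\ge\frac n2.$$

In $H'$, the trimmed trees and the detached voters add at least $\kappa(sK+F)$ to the expected number of correct votes. Thus
$$\Delta(H',q)\ge\kappa(sK+F)+\frac\kappa8s\rho.$$
Together with (2), this gives both bounds. ∎

**Lemma 3 (A witness for every prior).** *Let $t=\max\{A_{\gamma,T},B_{\gamma,T}\}>\Lambda$ and $s=\lceil t/\Lambda\rceil-1$. For every prior $\pi$ there is $H'\in\mathcal H_T$ with*
$$\Delta(H',\bar p^\pi)-\gamma n\ge\max\Bigl\{\frac\kappa2s\,w_{\max}(H'),\ \frac\kappa{16}\sqrt{sW_2(H')}\Bigr\}.$$

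*Proof.* The lowered competences lie in $[\kappa/2,1-\kappa/2]$, and $e^{-t}<e^{-s\Lambda}=((\kappa/2)^2/32)^s$. We may therefore use Lemma 2 with $\kappa/2$ in place of $\kappa$. Trimming does not increase depth.

If $t=A_{\gamma,T}$, trim a graph of $\mathcal H_T$ that is optimal for $\bar p^\pi-\gamma$. If $t=B_{\gamma,T}$, trim a graph attaining $B_{\gamma,T}$. In that case the same $H'$ satisfies the bound in every state, and we average these bounds under $\pi$. ∎

### 3.3 The independent-rounding mechanism

**Lemma 4 (Independent rounding).** *Let $x$ be a plan with acyclic support. Let each voter $i$ independently delegate to $j$ with probability $x_{ij}/\ell_i$, and vote with probability $f_i/\ell_i$. For every $q$ with $\Delta(x,q)\ge0$, the error is at most*
$$\exp\bigl(-2\Delta(x,q)^2/\|\ell\|_2^2\bigr).$$

*Proof.* Let $\xi_i$ indicate that the sink reached by $i$ votes correctly, so that $Y=\sum_i\xi_i$. Order the voters so that every support edge points to an earlier voter. Reveal each voter's choice and her variable $X_i$ in this order. Then
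$$D_i=\ell_i\xi_i-f_iq_i-\sum_jx_{ij}\xi_j$$
is a martingale difference. Given the past, it lies in an interval of length $\ell_i$. Since $\sum_ix_{ij}=\ell_j-1$,
$$\sum_iD_i=Y-\sum_if_iq_i=Y-\frac n2-\Delta(x,q).$$
Apply the Azuma–Hoeffding inequality (Appendix A). ∎

**Theorem 1 (Averaging against bounded-depth delegation).** *On every $\kappa$-bounded instance, for every integer $T\ge1$ and every state $b$,*
$$\operatorname{err}(M_0,p^b)\le\exp\Bigl(1-\frac cT\max\{A_{0,T},B_{0,T}\}\Bigr).$$

*Proof.* Let $t$ be the maximum in the statement. If $t\le\Lambda$, the bound exceeds $1$. Otherwise take $s\ge t/\Lambda-1$ as in Lemma 3.

By (1), each witness has $C_0(H')^2\le(T+2)W_2(H')\le3TW_2(H')$. Hence
$$r^*\ge\frac\kappa{16}\sqrt{\frac s{3T}}.$$
By Lemma 1, the plan that is rounded has margin at least $r^*\|\ell\|_2$ in every state. By Lemma 4, the error exponent is at least
$$2(r^*)^2\ge\frac{\kappa^2s}{384T}\ge\frac{ct}T-1.\qquad∎$$

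*Remark 1.* The mechanism does not take $T$ as input. The depth limit applies to the benchmark, and the output may contain longer chains.

Call the awareness graph *transitive* if each voter has an edge to every other voter she can reach. Complete graphs are transitive.

**Corollary 1 (Converse, and transitive graphs).** *Every $\kappa$-bounded instance satisfies $A_{\gamma,T}\ge cB_{\gamma,T}-1$. If the graph is transitive, then $M_0$ has exponent at least $cA_{0,\infty}-1$ in every state, and*
$$cA_{0,\infty}-1-\ln m\ \le\ B_{0,\infty}\ \le\ (A_{0,\infty}+1)/c.$$

*Proof.* The first claim is trivial if $B_{\gamma,T}\le\Lambda$. Otherwise, Hoeffding's inequality shows that the witness for $\pi$ in Lemma 3 has error at most $\exp(-\kappa^2s/128)$ under $\bar p^\pi-\gamma$. Here $s\ge B_{\gamma,T}/\Lambda-1$, which gives the claim.

On a transitive graph, every delegator can point directly to her sink without changing any weight. So $A_{0,\infty}=A_{0,1}$, and Theorem 1 applies with $T=1$. Summing over the states, some graph drawn by $M_0$ has total error at most $m\exp(1-cA_{0,\infty})$. ∎

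## 4 Trading slack for depth on arbitrary graphs

The bound in Lemma 4 deteriorates with long chains, since every voter on a chain contributes to $\|\ell\|_2^2$. We now give a rounding whose guarantee depends on the loads only through $K=\|\ell\|_\infty$. It does not look at competences.

Give each voter $v$ a *ballot box* $[v]$. The procedure keeps a set $U$ of unassigned voters. It also keeps a nonnegative flow on arcs from $U$ to $U$ and from $U$ to boxes. Initially $U=V$, the flow between voters is $x$, and the arc $(v,[v])$ carries $f_v$. An arc is deleted as soon as its flow is zero. Let $a_v$ be the flow entering $[v]$, and let $N_v$ be the number of voters assigned to $[v]$.

The *auxiliary graph* contains all current arcs, called *forward* arcs, and the reverse of every current arc that enters a box.

> **Algorithm 2: Dependent rounding of an acyclic plan**
>
> While $U\ne\emptyset$, perform the first step that applies.
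>
> 1. **Attach.** Suppose some $i\in U$ has only one outgoing arc, and it enters a box $[v]$. If $i=v$, she votes. Otherwise she delegates to a neighbour already assigned to $[v]$. Assign $i$ to $[v]$, remove her and her outgoing arc, and redirect her incoming arcs to $[v]$, merging parallel arcs.
>
> 2. **Cancel.** Choose a strongly connected component $S$ of the auxiliary graph that contains a voter and that no arc leaves. Suppose $S$ has a simple directed cycle of length at least three. Let $\varepsilon$ be the least flow on its forward arcs. Subtract $\varepsilon$ from those arcs, and add $\varepsilon$ to the arcs that it traverses in reverse.
>
> 3. **Shift.** Otherwise $S$ is a tree whose leaves are boxes, as shown below. Take a path in $S$ between two leaves $[u]$ and $[v]$. Add $+\delta,-\delta,\dots,+\delta,-\delta$ to the flows along it. Choose $\delta$ at random from the two endpoints of the interval that keeps these flows nonnegative, so that $\mathbb E\delta=0$.

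**Lemma 5 (Dependent rounding).** *Let $x$ be a plan with acyclic support and maximum load $K$. Algorithm 2 returns a delegation graph within $|E|+n$ steps. For every $q$ with $\Delta(x,q)\ge0$, its error is at most*
$$\exp\Bigl(-\frac{\Delta(x,q)^2}{4Kn}\Bigr).$$

*Proof.* We maintain three invariants, all of which hold initially.

- (I1) The arcs within $U$ form an acyclic subgraph of $E$. At each voter of $U$, the outflow equals one plus the inflow and is at most $K$.
- (I2) If $(i,[v])$ is an arc, then $i=v$ or $i$ has a neighbour assigned to $[v]$.
- (I3) $a_v\le K$ for all $v$.

*Some step applies.* Suppose no attachment is possible. From any voter of $U$ one can reach a strongly connected component that no arc leaves. If it contains a box, then that box has an incoming arc, and the reverse arc shows that the component contains a voter. So $S$ exists.

Suppose $S$ has no simple cycle of length at least three. Every arc of $S$ then lies on a cycle of length two. By (I1), no arc of $S$ joins two voters. Hence $S$ is a connected bipartite graph with every edge present in both directions, and it must be a tree.

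Since no auxiliary arc leaves $S$, it contains all arcs leaving its voters and all arcs entering its boxes. Each of its voters has positive outflow and cannot be attached, so she has degree at least two. The tree therefore has at least two leaves, and all its leaves are boxes.

*The invariants persist.* An attachment preserves the inflow and outflow of every remaining voter, and the redirected arcs satisfy (I2). It increases $N_v$ by one. By (I1), it decreases $a_v$ by one.

In a cancellation, no arc is used in both directions, because the cycle is simple and has length at least three. The cycle enters each of its boxes by a forward arc and leaves by a reverse arc, so no $a_v$ changes. It leaves each of its voters by a forward arc. If it enters her by a forward arc, her inflow and outflow both fall by $\varepsilon$. If it enters her by a reverse arc, neither changes.

A shift preserves every voter's inflow and outflow. Among the boxes it changes only $a_u$ and $a_v$, by $\delta$ and $-\delta$. Each of these two boxes receives flow from a single voter, so (I3) follows from (I1). Neither a cancellation nor a shift creates an arc.

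*The output.* Every step reduces the number of arcs, which bounds the number of steps. By (I2), every delegation is along an edge of $E$, and the first voter assigned to $[v]$ is $v$ herself. Every later voter assigned to $[v]$ delegates to an earlier one. So the output is a delegation graph. At termination, $w_v=N_v$ and $a_v=0$.

*Concentration.* Fix $\theta\ge0$ and $J\subseteq V$. Put $h=\theta/(1+K\theta)$ and
$$\Phi=\prod_{v\in J}e^{-\theta N_v}(1-ha_v).$$
All factors are positive by (I3). We claim that $\Phi$ is a supermartingale.

A cancellation leaves $\Phi$ unchanged. So does an attachment to a box outside $J$. An attachment to $[v]$ with $v\in J$ multiplies $\Phi$ by
$$e^{-\theta}\Bigl(1+\frac h{1-ha_v}\Bigr)\le e^{-\theta}\Bigl(1+\frac h{1-hK}\Bigr)=e^{-\theta}(1+\theta)\le1.$$
In a shift, $\Phi$ is affine in $\delta$ unless $u,v\in J$. In that case it is a positive multiple of $(1-ha_u-h\delta)(1-ha_v+h\delta)$, which is concave in $\delta$. Since $\mathbb E\delta=0$, the claim follows.

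Comparing the final and initial values of $\Phi$ gives
$$\mathbb E\exp\Bigl(-\theta\sum_{v\in J}w_v\Bigr)\le\prod_{v\in J}(1-hf_v).$$
The variables $X_v$ are independent of the rounding. We may thus take $J=\{v:X_v=1\}$ and average over them. With $\mu=\sum_vf_vq_v\le n$, we obtain
$$\mathbb Ee^{-\theta Y}\le\prod_v(1-hf_vq_v)\le e^{-h\mu}.$$
As $h\ge\theta-K\theta^2$, Markov's inequality yields
$$\mathbb P(Y<n/2)\le\exp\bigl(-\theta\Delta(x,q)+Kn\theta^2\bigr).$$
Choose $\theta=\Delta(x,q)/(2Kn)$. ∎

**Theorem 2 (Averaging with slack).** *On every $\kappa$-bounded instance, for every $0<\gamma\le\kappa/2$ and every state $b$,*
$$\operatorname{err}(M_\gamma,p^b)\le\exp\bigl(1-c\gamma\max\{A_{\gamma,\infty},B_{\gamma,\infty}\}\bigr).$$

*Proof.* Let $t$ be the maximum in the statement. As before, we may assume $t>\Lambda$ and take $s$ as in Lemma 3. Since $W_2(H')\le n\,w_{\max}(H')$, each witness has $C_\gamma(H')\le2w_{\max}(H')$. Hence $r^*\ge\kappa s/4$.

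Let $K$ be the maximum load of the plan that is rounded. By Lemma 1, its margin is at least $\gamma n+r^*K$ in every state. By Lemma 5, the error exponent is at least
$$\frac{(\gamma n+r^*K)^2}{4Kn}\ge\gamma r^*\ge\frac{\gamma\kappa s}4\ge c\gamma t-1.\qquad∎$$

**Corollary 2 (When one delegation graph wins in every state).** *Consider a sequence of $\kappa$-bounded instances on arbitrary graphs, with $\kappa$ and $m$ fixed. The following are equivalent.*

1. *For some fixed $\gamma\in(0,\kappa/2]$, we have $\min_H\max_b\operatorname{err}(H,p^b-\gamma)\to0$.*
2. *For some fixed $\gamma\in(0,\kappa/2]$, we have $\max_\pi\min_H\operatorname{err}(H,\bar p^\pi-\gamma)\to0$.*

*Proof.* The first statement implies the second by Corollary 1. Conversely, apply Theorem 2 with slack $\gamma/2$ to the $\kappa/2$-bounded instances with competences $p^b-\gamma/2$. The sum of the $m$ statewise errors tends to zero. For each instance, some graph drawn by the mechanism has at most that sum. ∎

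**Proposition 1 (Polynomial time).** *For rational inputs, the bounds of Theorems 1 and 2 are attained by mechanisms that run in polynomial time, using coins of rational bias.*

*Proof.* The two proofs use only lower bounds on the ratios
$$\frac{\min_b\Delta(x,p^b)}{\|\ell\|_2}\qquad\text{and}\qquad\frac{\min_b\Delta(x,p^b)-\gamma n}{\|\ell\|_\infty},$$
respectively. So we replace Steps 1–2 of Algorithm 1 by maximising the relevant ratio over $\mathcal P$. If its maximum is not positive, the claimed bound is trivial and all voters vote directly.

For the second ratio, maximise $z/K$ subject to $x\in\mathcal P$, $\ell_i\le K\le n$ and $z\le\Delta(x,p^b)-\gamma n$. This linear-fractional program reduces to a linear program.

For the first ratio, the pairs $(\tau x,\tau)$ with $x\in\mathcal P$ and $\tau\ge0$ form a polyhedral cone, on which $\tau\ell$ and $\tau\Delta(x,p^b)$ are linear. Minimise $\|\tau\ell\|_2^2$ subject to $\tau\Delta(x,p^b)\ge1$ for all $b$. Convex quadratic programs with rational data and linear constraints can be solved exactly in polynomial time [KTK79].

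During cycle cancellation and rounding, all flows remain at most $n$ and keep the common denominator of the initial plan. Each step therefore takes polynomial time. ∎

*Remark 2 (The scalar model).* Let $m=1$ and $\operatorname{OPT}(q)=\min_H\operatorname{err}(H,q)$. For $\kappa$-bounded $q$ on any graph, Proposition 1 gives error at most $e\cdot\operatorname{OPT}(q-\gamma)^{c\gamma}$. Without slack, it attains a constant fraction of the exponent of the best delegation of any fixed depth, up to an additive $1$.

## 5 The price of correlation

We now show that losses of this kind cannot be avoided. In the instance below, moving votes along a path helps in one state and harms in the other. Each averaged election is won either by moving no votes or by moving all of them. Winning both states needs a small movement, which adds much variance and leaves only a small margin.

**Theorem 3 (Lower bound).** *For all integers $d\ge80$ and $k\ge1$ there is a $1/8$-bounded two-state instance, on $k$ disjoint directed paths of $d^2$ voters each, such that:*

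1. *$A_{\gamma,T}\ge k/800$ whenever $0\le\gamma\le1/d$ and $T\ge d^2$;*
2. *every mechanism has error at least $\exp(-10^5k/d-9)$ in some state.*

*Proof.* Put $L=d^2$, $\eta=1/d$ and $n=kL$. The voter in position $j\in\{1,\dots,L\}$ of a path has coordinate $z=(j-(L+1)/2)/L$ and competences
$$p^0=\frac12+7\eta-\frac z2,\qquad p^1=\frac12-\eta+\frac z2.$$
Edges lead from position $j$ to position $j+1$. The competences lie in $[1/8,7/8]$, and the coordinates sum to zero.

*The averaged elections.* For $\gamma\le\eta$,
$$\bar p^\pi-\gamma\ge\frac12+(6-8\pi_1)\eta+\Bigl(\pi_1-\frac12\Bigr)z.$$
If $\pi_1\le5/8$, direct voting has margin at least $\eta n$. By Hoeffding's inequality, its error is at most $e^{-2\eta^2n}=e^{-2k}$.

If $\pi_1\ge5/8$, let all votes travel to the ends of their paths. The $k$ sinks have equal weight and $z\ge2/5$. Their lowered competence is at least $\frac12-\frac1{40}+\frac1{20}=\frac12+\frac1{40}$, so the error is at most $e^{-k/800}$. This proves the first claim.

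*The common signal.* In any delegation graph $H$, each tree is an interval of a path. An interval of $w$ voters moves its votes by a total of $\binom w2/L$ in the coordinate $z$. Hence $\sum_iw_iz_i=(W_2(H)-n)/(2L)$, and so
$$\Delta(H,p^1)=\frac{W_2(H)-n}{4L}-\eta n,\qquad \Delta(H,p^0)+\Delta(H,p^1)=6\eta n.\tag{3}$$

Suppose $H$ has error less than $2^{-11s}$ in both states, for an integer $s\ge1$. Lemma 2 with $\kappa=1/8$ gives a single graph $H'$ whose margin is at least $\sqrt{sW_2(H')}/64$ in both states. Applying the two identities in (3) to $H'$ gives
$$W_2(H')\ge4L\eta n,\qquad \sqrt{sW_2(H')}\le192\,\eta n.$$
Together these imply $s\le9216k/d$.

Now take $s=\lfloor9216k/d\rfloor+1$. For every delegation graph, the two errors sum to at least $2^{-11s}$. The same then holds for every mechanism. One of its errors is thus at least $2^{-11s-1}\ge\exp(-10^5k/d-9)$. ∎

*Remark 3.* Three choices of parameters give the last three limits in Table 1. The first limit there comes from Corollary 1.

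- Let $\gamma\le1/80$, $d=\lfloor1/\gamma\rfloor$ and $k\ge d$. Every mechanism has exponent $O(\gamma A_{\gamma,\infty})$ in some state. So the factor $\gamma$ in Theorem 2 is optimal for the averaged benchmark, up to a constant.
- Let $T\ge6400$, $d=\lfloor\sqrt T\rfloor$ and $k\ge d$. Every mechanism has exponent $O(A_{0,T}/\sqrt T)$ in some state.
- Let $k=d\to\infty$. Every averaged election can be won with error at most $\exp(-n^{1/3}/800)$. Yet every mechanism has error bounded away from zero in some state.

## 6 Discussion

**Signals chosen after delegation.** Delegations are often public, so an adversary might choose the signal after seeing them. Suppose a mechanism has error at most $e^{-t}$ in every state. By Markov's inequality and a union bound, with probability at least $1-me^{-t/2}$ its realised graph has error at most $e^{-t/2}$ in all states at once. The guarantees therefore survive such an adversary when $\ln m$ is small compared with $t$.

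**Scope.** Our mechanisms are centralised and use numerical competences, whereas those of [GSS+26] use only local labels. On any class where the bound of Theorem 1 or 2 tends to zero uniformly, the corresponding mechanism satisfies statewise do-no-harm. We claim no such guarantee elsewhere. If some state cannot be won at all, the bounds are vacuous, although they can still be applied to any subset of the states.

## 7 Conclusion

For competences bounded away from 0 and 1, averaging under a least favourable prior is a valid reduction from common-signal delegation to scalar delegation, given either short benchmark chains or positive slack. It costs a constant factor in the error exponent on complete graphs. With slack $\gamma$ on arbitrary graphs, the worst-case price of correlation is $\Theta(1/\gamma)$.

Two questions remain open. Without slack, we have only placed the price for chains of length $T$ between order $\sqrt T$ and order $T$. We also do not know whether a polynomial-time mechanism can lose less against the statewise benchmark $B$, since Theorem 3 concerns the averaged benchmark $A$.

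## References

[BDDG21] R. Becker, G. D'Angelo, E. Delfaraz, H. Gilbert. When can liquid democracy unveil the truth? arXiv:2104.01828, 2021.

[CGS+25] K. Chatterjee, S. Gilbert, S. Schmid, J. Svoboda, M. Yeo. When is liquid democracy possible? On the manipulation of variance. PODC, 2025.

[CKL+07] J. Chen, R. Kleinberg, L. Lovász, R. Rajaraman, R. Sundaram, A. Vetta. (Almost) tight bounds and existence theorems for single-commodity confluent flows. J. ACM 54(4), 2007.

[CM19] I. Caragiannis, E. Micha. A contribution to the critique of liquid democracy. IJCAI, 2019.

[CRS03] J. Chen, R. Rajaraman, R. Sundaram. Meet and merge: approximation algorithms for confluent flows. STOC, 2003.

[FS96] Y. Freund, R. Schapire. Game theory, on-line prediction and boosting. COLT, 1996.

[GKMP18] P. Gölz, A. Kahng, S. Mackenzie, A. Procaccia. The fluid mechanics of liquid democracy. arXiv:1808.01906, 2018.

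[GKPS06] R. Gandhi, S. Khuller, S. Parthasarathy, A. Srinivasan. Dependent rounding and its applications to approximation algorithms. J. ACM 53(3), 2006.

[GSS+26] S. Gilbert, S. Schmid, S. Schnell, J. Svoboda, M. Yeo. Liquid democracy under vote correlation: on the fallacies of averaging and the excluded middle. arXiv:2608.16738, 2026.

[HHJ+23] D. Halpern, J. Halpern, A. Jadbabaie, E. Mossel, A. Procaccia, M. Revel. In defense of liquid democracy. EC, 2023.

[HO14] N. Harvey, N. Olver. Pipage rounding, pessimistic estimators and matrix concentration. SODA, 2014.

[HS73] P. Huber, V. Strassen. Minimax tests and the Neyman–Pearson lemma for capacities. Ann. Statist. 1, 1973.

[KB08] S.-J. Kim, S. Boyd. A minimax theorem with applications to machine learning, signal processing, and finance. SIAM J. Optim. 19, 2008.

[KMP21] A. Kahng, S. Mackenzie, A. Procaccia. Liquid democracy: an algorithmic perspective. J. Artif. Intell. Res. 70, 2021.

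[KTK79] M. Kozlov, S. Tarasov, L. Khachiyan. Polynomial solvability of convex quadratic programming. Soviet Math. Dokl. 20, 1979.

[Mon90] S. Montgomery-Smith. The distribution of Rademacher sums. Proc. Amer. Math. Soc. 109, 1990.

[VP84] S. Verdú, H. V. Poor. On minimax robustness: a general approach and applications. IEEE Trans. Inform. Theory 30, 1984.

[ZG22] Y. Zhang, D. Grossi. Tracking truth by weighting proxies in liquid democracy. AAMAS, 2022.

## A Concentration and anti-concentration bounds

We use the Azuma–Hoeffding inequality in the following form. Suppose each martingale difference $D_i$ lies, given the past, in an interval of deterministic length $\ell_i$. Then for $z\ge0$,
$$\mathbb P\Bigl(\sum_iD_i\le-z\Bigr)\le\exp\Bigl(-2z^2\Big/\sum_i\ell_i^2\Bigr).$$
A special case is Hoeffding's bound $\operatorname{err}(H,q)\le\exp(-2\Delta(H,q)^2/W_2(H))$, valid when $\Delta(H,q)\ge0$.

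The next lemma is a standard fourth-moment estimate, which we prove to fix the constants.

**Lemma 6 (Downward deviations).** *Let $X_i\sim\operatorname{Bernoulli}(q_i)$ be independent with $q_i\in[\kappa,1-\kappa]$, and let $Z=\sum_iw_i(X_i-q_i)$. Then*
$$\mathbb P\bigl(Z\le-\tfrac\kappa8\|w\|_2\bigr)\ge\kappa/32.$$

*Proof.* We may assume $w\ne0$. Put $\nu_i=q_i(1-q_i)\ge\kappa/2$ and $\sigma^2=\mathbb EZ^2\ge\frac\kappa2\|w\|_2^2$. We have $\mathbb E(X_i-q_i)^4\le\nu_i\le\frac2\kappa\nu_i^2$. Since $2/\kappa\ge3$, expanding the fourth power gives $\mathbb EZ^4\le\frac2\kappa\sigma^4$.

Let $Z_-=\max\{-Z,0\}$. As $\mathbb EZ=0$, Hölder's inequality gives
$$\mathbb EZ_-=\tfrac12\mathbb E|Z|\ge\frac{\sigma^3}{2\sqrt{\mathbb EZ^4}}\ge\sigma\sqrt{\kappa/8}\ge\tfrac\kappa4\|w\|_2.$$
By the Paley–Zygmund inequality,
$$\mathbb P\bigl(Z_-\ge\tfrac12\mathbb EZ_-\bigr)\ge\frac{(\mathbb EZ_-)^2}{4\sigma^2}\ge\frac\kappa{32}.\qquad∎$$
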